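\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Arbitrarily fast stabilization of wave equations\\ coupled by velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
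\maketitle

\begin{abstract}
We study $N\ge2$ wave equations with Dirichlet conditions on a bounded $C^2$ domain of dimension $d\ge2$. Each equation has its own constant speed and its own bounded real potential, and the equations interact only through a term $B(x)u_t$. We prove that a bounded real matrix $B(x)$ giving exponential stability exists if and only if the stationary operator is invertible and has an even number of negative eigenvalues. In that case every decay rate is attained. The matrix can be chosen smooth, triangular with positive diagonal at each point, and equal to a constant multiple of the identity outside an arbitrarily small ball. In particular, two membranes coupled by velocities can be made to decay at any prescribed exponential rate.
\end{abstract}

\section{Introduction and Main Results}

This paper deals with systems of wave equations in which all damping and all coupling come from one term $B(x)u_t$. We determine when some matrix $B(x)$ makes such a system exponentially stable, and which decay rates can then be reached.

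For the single equation
\[
\begin{cases}
u_{tt}-\Delta u+a(x)u_t=0&\text{in }\Omega\times(0,+\infty),\\
u=0&\text{on }\partial\Omega\times(0,+\infty),
\end{cases}
\]
more damping need not give faster decay. Let $a\equiv\kappa$ and let $\mu_1$ be the first Dirichlet eigenvalue. The energy decays at the rate $\kappa$ if $\kappa<2\sqrt{\mu_1}$. If $\kappa>2\sqrt{\mu_1}$, the rate is $\kappa-\sqrt{\kappa^2-4\mu_1}$, which tends to zero as $\kappa\to+\infty$. This is overdamping. For variable $a$, the rate was identified by Cox and Zuazua \cite{CZ} in one dimension and by Lebeau \cite{Leb} in general. Cox and Overton \cite{CO} showed that critical constant damping is locally optimal for the spectral abscissa along lines, and Freitas \cite{Fr} showed that it is not optimal for the string. Castro and Cox \cite{CC} then obtained arbitrarily large rates for the string, by a one-dimensional construction which concentrates the damping near an endpoint. In higher dimensions, arbitrarily large rates have been obtained by leaving this class of equations. Komornik \cite{Ko} used nonlocal feedbacks of the full state, and Ghisi, Gobbino and Haraux \cite{GGH} used dampings that depend on time.

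For systems, a damping can be transmitted through a skew-symmetric velocity coupling; see Alabau-Boussouira, Wang and Yu \cite{AWY}, Gerbi et al.\ \cite{GKMW}, and Cui and Wang \cite{CW2}. Klein \cite{Kl} extended Lebeau's formula to nonnegative Hermitian matrix dampings on closed manifolds. Our starting point is the work \cite{CW} of Cui and Wang on
\[
\begin{cases}
u_{tt}-\Delta u+\alpha u_t+\beta v_t=0&\text{in }\Omega\times(0,+\infty),\\
v_{tt}-\Delta v+\gamma u_t+\eta v_t=0&\text{in }\Omega\times(0,+\infty),
\end{cases}
\]
with constant coefficients and Dirichlet conditions. They proved that exponential stability holds exactly when both eigenvalues of the coefficient matrix have positive real part, and they studied the optimal rate in one dimension. Their condition admits matrices that are far from dissipative, such as a triangular matrix with positive diagonal and a very large off-diagonal entry. With constant coefficients this freedom gains nothing, since the rate never exceeds $2\sqrt{\mu_1}$ (Proposition \ref{limits}). This leads to the following question: what can such matrices achieve when they are allowed to depend on $x$?

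Let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary. Given constants $c_i>0$ and real potentials $V_i\in L^\infty(\Omega)$, $1\le i\le N$, consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t^2u_i-c_i^2\Delta u_i+V_i(x)u_i+\sum_{j=1}^NB_{ij}(x)\partial_tu_j=0&&\text{in }\Omega\times(0,+\infty),\\
&u=0&&\text{on }\partial\Omega\times(0,+\infty),\\
&(u,u_t)(0)=(u^0,u^1)&&\text{in }\Omega,
\end{aligned}
\right.
\end{equation}
where $B\in L^\infty(\Omega;\R^{N\times N})$. Let $L_i=-c_i^2\Delta+V_i$ with Dirichlet conditions, and let $L=\diag(L_1,\dots,L_N)$. We denote by $m(L)$ the number of negative eigenvalues of $L$, counted with multiplicity.

\begin{defn}
Put $E(t)=\frac12\int_\Omega(|u_t|^2+|\nabla u|^2)\,dx$. System \eqref{sys} \emph{has decay rate} $\omega>0$ if there is a constant $M$ such that $E(t)\le Me^{-\omega t}E(0)$ for all solutions and all $t\ge0$. It is \emph{exponentially stable} if it has some decay rate $\omega>0$.
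\end{defn}

Our main result is a complete answer for System \eqref{sys} when $d\ge2$ and $N\ge2$.

\begin{thm}\label{main}
Let $d\ge2$ and $N\ge2$. The following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is exponentially stable for some $B\in L^\infty(\Omega;\R^{N\times N})$.
\item[(ii)] Zero is not an eigenvalue of $L$, and $m(L)$ is even.
\item[(iii)] For all $0<\omega<\kappa$ and every nonempty open set $\cO\subset\Omega$, System \eqref{sys} has decay rate $\omega$ for some $B$ such that
\begin{equation}\label{shape}
\begin{gathered}
B-\kappa I\in C_c^\infty(\cO;\R^{N\times N}),\text{ and, for every }x,\\
B(x)\text{ is upper or lower triangular with diagonal entries }\ge\kappa.
\end{gathered}
\end{equation}
\end{itemize}
\end{thm}

Without potentials, condition (ii) always holds. This gives the following statement for the system of \cite{CW}.

\begin{cor}\label{cor}
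Let $d\ge2$, $0<\omega<\kappa$, and let $\cO\subset\Omega$ be a ball. There are smooth functions $\alpha,\eta\ge\kappa$ and $\beta,\gamma$, with $\beta\gamma\equiv0$, such that the Dirichlet problem for
\[
u_{tt}-\Delta u+\alpha(x)u_t+\beta(x)v_t=0,\qquad v_{tt}-\Delta v+\gamma(x)u_t+\eta(x)v_t=0
\]
has decay rate $\omega$. Moreover $\alpha=\eta=\kappa$ and $\beta=\gamma=0$ outside $\cO$.
\end{cor}

\begin{rem}
The number $\kappa$ is the decay rate of the high frequencies when $B=\kappa I$. Thus a change of $B$ in an arbitrarily small ball removes overdamping, and the condition of \cite{CW} still holds at every point. No symmetric change in a fixed small ball can do this: the rate then remains $O(1/\kappa)$ (Proposition \ref{limits}). We know of no earlier result, in dimension $d\ge2$, that gives arbitrarily large rates by a time-independent pointwise velocity term.
\end{rem}

\begin{rem}
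The necessity of (ii) is the parity obstruction of Kelvin, Tait and Chetaev; see \cite{KM}. The new part is its converse for local velocity terms, with any rate. For example, if $L_1$ is invertible and $m(L_1)>0$, no choice of $a(x)$ stabilizes $u_{tt}+L_1u+a(x)u_t=0$. By Theorem \ref{main}, two copies of this equation can always stabilize each other when $d\ge2$.
\end{rem}

The construction uses finitely many small spherical shells. In each shell one component is strongly damped and drives other components through a large off-diagonal entry. As the shells shrink, the extra damping disappears from the limit equation. The coupling survives as a point feedback with a \emph{frequency-dependent} gain, and it becomes negligible at high frequencies. Combinations of these gains are dense in a half-plane algebra. This allows us to remove all slow eigenvalues at once.

Several ingredients have classical models. The size of the shells follows the capacity scaling for small obstacles \cite{RT}. Closing a loop through the plant is the basic idea of decentralized control \cite{WD}. Parity conditions for stabilization by stable controllers go back to \cite{YBL}. The homotopy in Section \ref{s:alg} follows an argument used in stable rank theory \cite{CS}.

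The paper is arranged as follows. In Section 2 we set up the problem, prove the necessity of (ii), and reduce Theorem \ref{main} to Proposition \ref{red}. Section 3 proves that proposition. Section 4 contains a nonlinear extension and remarks on the hypotheses. The standard results that we quote are stated in the Appendix.

\section{Preliminaries}

We write $\|\cdot\|$ for the $L^2$ norm and $\Ball(x,r)$ for an open ball. On $\mathcal H=H_0^1(\Omega;\C^N)\times L^2(\Omega;\C^N)$ define
\[
\mathcal A(u,v)=(v,-Lu-Bv),\qquad \mathcal D(\mathcal A)=(H^2\cap H_0^1)\times H_0^1 .
\]
For an equivalent inner product, $\mathcal A$ is a bounded perturbation of a skew-adjoint operator with compact resolvent. Hence it generates a $C_0$-semigroup and has compact resolvent. A number $\la$ is an eigenvalue of $\mathcal A$ if and only if the Fredholm operator
\[
\cP(\la)=\la^2+\la B+L
\]
has a nontrivial kernel. For $\sigma>0$ put $\Pi=\{\la\in\C:\re\la\ge-\sigma\}$.

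\begin{prop}\label{crit}
Suppose that $\cP(\la)$ is invertible for all $\la\in\Pi$, and that
\begin{equation}\label{hf}
\|\cP(\la)^{-1}\|_{L^2\to L^2}\le C|\la|^{-1}\qquad\text{for all large }\la\in\Pi .
\end{equation}
Then System \eqref{sys} has decay rate $2\sigma$.
\end{prop}

\begin{proof}
For $|\la|\ge1$ we have $\|\nabla u\|^2\le C(|\la|^2\|u\|^2+|\langle\cP(\la)u,u\rangle|)$, and the same holds for $\cP(\la)^*$. With \eqref{hf} and duality, this shows that for large $\la\in\Pi$ the norm of $\cP(\la)^{-1}$ is $O(1)$ from $L^2$ to $H_0^1$ and from $H^{-1}$ to $L^2$. It is therefore $O(|\la|)$ from $H^{-1}$ to $H_0^1$. The formula
\[
(\la-\mathcal A)^{-1}(f_1,f_2)=\big(\cP^{-1}f_2+\la^{-1}(f_1-\cP^{-1}Lf_1),\ \la\cP^{-1}f_2-\cP^{-1}Lf_1\big)
\]
shows that the resolvent is bounded for large $\la\in\Pi$. By continuity it is bounded on $\Pi$, and Lemma \ref{GP} applies.
\end{proof}

\begin{lem}\label{nec}
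In Theorem \ref{main}, (i) implies (ii).
\end{lem}

\begin{proof}
By (i), $\cP(\la)$ is invertible for all $\la\ge0$. In particular $L$ is invertible. Fix $s>\max_i\|V_i\|_\infty$. On $L^2(\Omega;\R^N)$ the operators
\[
\cP(\la)(L+s)^{-1}=I+(\la^2+\la B-s)(L+s)^{-1},\qquad\la\ge0,
\]
are invertible compact perturbations of the identity, so they have the same sign (Lemma \ref{LS}). At $\la=0$ this sign is $(-1)^{m(L)}$. For large $\la$, the operator $L+s+t(\la^2+\la B-s)$ is coercive for all $t\in[0,1]$. This gives a homotopy to the identity, so the sign is $1$.
\end{proof}

From now on we assume (ii), and we fix $\cO$ and $0<2\sigma<\kappa$.

\begin{lem}\label{basic}
There are $\Lambda_0\ge1$ and $C$, independent of the real function $a\in L^\infty(\Omega)$ with $a\ge\kappa$, such that the following holds. If $\la\in\Pi$ and $|\la|\ge\Lambda_0$, then for all $X\ge0$ and $w\in L^2(\Omega)$,
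\begin{equation}\label{num}
|\la|\int a|w|^2\le C\Big|X+\int(\la^2+\la a+V_i)|w|^2\Big| .
\end{equation}
For these $\la$ the operator $\la^2+\la a+L_i$ is invertible, and
\begin{equation}\label{res}
\|a^{1/2}(\la^2+\la a+L_i)^{-1}f\|\le C|\la|^{-1}\|f\| .
\end{equation}
The operator is also invertible for every nonreal $\la\in\Pi$.
\end{lem}

\begin{proof}
The expression on the right of \eqref{num} has imaginary part $\im\la\int(a+2\re\la)|w|^2$, and $a+2\re\la\ge(1-2\sigma/\kappa)a$. This proves \eqref{num} when $|\im\la|\ge|\la|/2$. Otherwise, for $\Lambda_0$ large, we have $\re\la\ge|\la|/2$ and $\re\la^2\ge|\la|^2/2\ge\|V_i\|_\infty$, and we use the real part. Taking $X=c_i^2\|\nabla w\|^2$ gives \eqref{res}. The same identity for the imaginary part gives injectivity, hence invertibility, for nonreal $\la\in\Pi$.
\end{proof}

Call $a=(a_1,\dots,a_N)$ \emph{admissible} if $0\le a_i-\kappa\in C_c^\infty(\cO)$ for all $i$. Put
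\[
P_i(\la)=\la^2+\la a_i+L_i,\qquad P(\la)=\diag(P_1(\la),\dots,P_N(\la)).
\]
The points of $\Pi$ where $P$ is not invertible are called \emph{slow eigenvalues}. The next lemma is a variant of the generic simplicity argument of \cite{Al}.

\begin{lem}\label{simple}
After an arbitrarily small increase of $\sigma$, there is an admissible $a$ with the following properties. The slow eigenvalues are finitely many real numbers $z_1,\dots,z_K\in(-\sigma,+\infty)\setminus\{0\}$. Exactly $m(L)$ of them are positive, and $\dim\ker P(z_n)=1$ for every $n$.
\end{lem}

\begin{proof}
Slow eigenvalues are real by Lemma \ref{basic}. For $\la'>\la\ge-\sigma$ we have
\[
P(\la')-P(\la)\ge(\kappa-2\sigma)(\la'-\la).
\]
Hence the $n$-th eigenvalue of the self-adjoint operator $P(\la)$ is continuous and strictly increasing in $\la$, and tends to $+\infty$. It has at most one zero $z_n$, and $z_n>0$ exactly when $n\le m(L)$. No $z_n$ vanishes, since $L$ is invertible.

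Increase $\sigma$ slightly so that $P(-\sigma)$ is invertible when all $a_i\equiv\kappa$. In a small open $L^\infty$ neighborhood of this choice, $P(-\sigma)$ stays invertible. There the number $K$ of slow eigenvalues, counted with multiplicity, is constant, and each $z_n$ is continuous in $a$. Choose an admissible $a$ in this neighborhood that maximizes the number of distinct values among $z_1,\dots,z_K$.

Suppose that $Y=\ker P(z)$, taken over $\R$, has dimension $k\ge2$. Replace one $a_i$ by $a_i+\varepsilon\zeta$, where $0\le\zeta\in C_c^\infty(\cO)$ and $\varepsilon>0$ is small. By maximality, $z$ does not split. It moves to a point $z_\varepsilon$ whose kernel $Y_\varepsilon$ has dimension $k$, and $Y_\varepsilon\to Y$. For $u,v\in Y$ choose $u^\varepsilon\in Y_\varepsilon$ tending to $u$. By symmetry,
\[
(z_\varepsilon-z)\langle(z_\varepsilon+z+\diag a)u^\varepsilon,v\rangle+\varepsilon z_\varepsilon\int\zeta u_i^\varepsilon v_i=0 .
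\]
Taking $v=u\ne0$ shows that $(z_\varepsilon-z)/\varepsilon$ converges. Since $z\ne0$, the form $\int\zeta u_iv_i$ on $Y$ is therefore a multiple of the positive definite form $\langle(2z+\diag a)u,v\rangle$. Letting $\zeta$ approach a Dirac mass, the same holds for $u_i(x)v_i(x)$, for all $i$ and $x\in\cO$. This form has rank at most one, so it is zero. Thus all elements of $Y$ vanish on $\cO$, which contradicts unique continuation (Lemma \ref{ell}).
\end{proof}

We fix this $\sigma$ and this $a$. Each $z_n$ is a slow eigenvalue of exactly one $P_i$, with a real scalar eigenfunction $\varphi_n$. By unique continuation, the zero set of $\varphi_n$ in $\Omega$ is closed and has empty interior. We can therefore fix a point
\begin{equation}\label{y}
y\in\cO\quad\text{with}\quad\varphi_n(y)\ne0\ \text{ for all }n .
\end{equation}
Let $G_i(x,x';\la)$ be the kernel of $P_i(\la)^{-1}$. It is symmetric in $(x,x')$ and meromorphic in $\la$, and it is jointly continuous for $x\ne x'$ away from its poles. Its poles in $\Pi$ are the $z_n$ belonging to $P_i$. Since $\int(2z_n+a_i)\varphi_n^2>0$, near such a pole
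\begin{equation}\label{pole}
G_i(x,x';\la)=\frac{\varphi_n(x)\varphi_n(x')}{(\la-z_n)\int(2z_n+a_i)\varphi_n^2}+\text{a holomorphic function of }\la .
\end{equation}

Clearly (iii) implies (i). In view of Lemma \ref{nec} and Proposition \ref{crit}, applied with $2\sigma\ge\omega$, Theorem \ref{main} reduces to the following statement.

\begin{prop}\label{red}
Let $d,N\ge2$ and assume (ii). There is a matrix $B$ satisfying \eqref{shape} such that $\cP(\la)$ is invertible on $\Pi$ and \eqref{hf} holds.
\end{prop}

\section{Proof of Proposition \ref{red}}

The matrix $B$ will depend on a large parameter $T$. In this section, constants denoted by $C$ do not depend on $T$ or $\la$.

\subsection{Analysis of one shell}

Let $\Phi$ be the fundamental solution of $-\Delta$:
\[
\Phi(x)=\frac1{2\pi}\log\frac1{|x|}\quad(d=2),\qquad \Phi(x)=\frac{|x|^{2-d}}{(d-2)|S^{d-1}|}\quad(d\ge3).
\]
We also write $\Phi(r)$ for its value on $|x|=r$. Fix $0\le\xi\in C_c^\infty((1,2))$ with $\int\xi=1$. For $T\ge2$ choose a smooth function $\chi_T$ with $1_{[1,2]}\le\chi_T\le1_{[1-1/T,\,2+1/T]}$. Define
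\[
h_T=T^{-2}|\nabla\Phi|^2\,\chi_T(\Phi/T),\qquad b_T=T^{-1}|\nabla\Phi|^2\,\xi(\Phi/T).
\]
These are smooth radial functions whose supports shrink to the origin as $T\to+\infty$. If $f(\tau)$ is the mean of $u$ on the sphere $\{\Phi=T\tau\}$, polar coordinates give
\begin{equation}\label{polar}
\int|\nabla\Phi|^2\psi(\Phi/T)\,u\,dx=T\int\psi(\tau)f(\tau)\,d\tau .
\end{equation}
Consequently
\begin{equation}\label{mass}
\int b_T=1,\qquad\int h_T\le\frac3T,\qquad\int\Phi h_T\le5,\qquad b_T\le CTh_T .
\end{equation}
Put $S_T=\{T\le\Phi\le2T\}$ and $\alpha_T=\min_{S_T}h_T$. If $d\ge3$, then $\alpha_T$ is a constant times $T^{2/(d-2)}$, and $\|b_T\|_\infty\le CT\alpha_T$. If $d=2$, then $\alpha_T$ is a constant times $T^{-2}e^{4\pi T}$, and $T\|b_T\|_\infty\le Ce^{8\pi T}$. In both cases
\begin{equation}\label{alpha}
\alpha_T\to+\infty,\qquad T\|b_T\|_\infty\le C\alpha_T^{d+1}.
\end{equation}
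Finally, we fix $q_0=2^{-d-2}/(5\sigma)$.

In the next two lemmas the center of the shell is moved to the origin. We assume that $0<\rho<1/2$ and $\overline{\Ball(0,\rho)}\subset\Omega$, and that $T$ is so large that $\supp h_T\subset\Ball(0,\rho/2)$ and $\alpha_T\ge1$. We consider $H^1$ solutions of
\begin{equation}\label{loc}
P_i(\la)u+\la c_i^2q\,h_Tu=0\quad\text{in }\Ball(0,\rho),\qquad\la\in\Pi,\quad 0\le q\le q_0 .
\end{equation}

\begin{lem}\label{local}
Let $u$ solve \eqref{loc}, and put $\tilde a=a_i+c_i^2qh_T$. Then
\begin{equation}\label{sup}
\sup_{\Ball(0,\rho/2)}|u|\le C(1+|\la|)^d\|u\|_{L^1(\Ball(0,\rho))},
\end{equation}
where $C$ does not depend on the position of the ball. If $q>0$ and $|\la|\ge\Lambda_0$, then for every integer $k\ge1$,
\begin{equation}\label{shield}
\int b_T|u|^2\le C_{k,q}\,T\Big(\frac1{|\la|}+\frac1{\alpha_T}\Big)^k\int_{S_T}\tilde a|u|^2 .
\end{equation}
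\end{lem}

\begin{proof}
The first bound is a subsolution estimate of the type in \cite{AS}. The function $v=|u|$ is continuous in the ball. By Kato's inequality (Lemma \ref{ell}),
\[
-\Delta v\le(R^2+\sigma qh_T)v,\qquad R=C(1+|\la|).
\]
The mean of $\Phi(x-\cdot)$ on a sphere of radius $r$ about the origin is at most $\Phi(r)$. Hence \eqref{mass} gives $\int\Phi(x-x')h_T(x')\,dx'\le5$ for $|x|<\rho$. Also $\int_{\Ball(0,r)}(\Phi-\Phi(r))=r^2/(2d)$, and $\Phi\ge0$ in the unit ball. The mean value formula therefore yields, whenever $\overline{\Ball(x,r)}\subset\Ball(0,\rho)$,
\[
v(x)\le Cr^{-d}\|v\|_{L^1(\Ball(0,\rho))}+\Big(\frac{R^2r^2}{2d}+5\sigma q\Big)\sup_{\Ball(x,r)}v .
\]
For $|x|<3\rho/4$ put $\delta(x)=3\rho/4-|x|$, and take $r=\min\{\delta(x)/2,\,2^{-d}/R\}$. The last bracket is then at most $2^{-d-1}$, and $\delta\ge\delta(x)/2$ on $\Ball(x,r)$. Thus
\[
\sup\delta^dv\le C(1+R)^d\|v\|_{L^1(\Ball(0,\rho))}+\tfrac12\sup\delta^dv,
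\]
which proves \eqref{sup}.

For \eqref{shield}, let $\eta$ be a smooth real function supported in $S_T$, and put
\[
X=\|\eta\nabla u\|,\qquad Y=\|u\nabla\eta\|,\qquad Z=\|\tilde a^{1/2}\eta u\| .
\]
Since $\tilde a\ge c_i^2q\alpha_T$ on $S_T$, we have $\|\eta u\|\le C\alpha_T^{-1/2}Z$. Testing \eqref{loc} with $\eta^2\bar u$ gives
\[
\Big|c_i^2X^2+\int(\la^2+\la\tilde a+V_i)\eta^2|u|^2\Big|\le2c_i^2XY .
\]
By \eqref{num}, this implies $|\la|Z^2\le CXY$. Its real part gives $X\le CY+C(1+|\la|\alpha_T^{-1/2})Z$. Combining the two estimates, we obtain
\begin{equation}\label{cacc}
Z^2\le C\big(|\la|^{-1}+\alpha_T^{-1}\big)Y^2 .
\end{equation}
Choose compact intervals $[1,2]=I_0\supset I_1\supset\dots\supset I_k\supset\supp\xi$, each contained in the interior of the previous one. Take $\eta=\eta_l(\Phi/T)$, where $\eta_l$ is supported in $I_l$ and equals $1$ on $I_{l+1}$. Then $|\nabla\eta|^2\le Ch_T\le C\tilde a$, so \eqref{cacc} gives
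\[
\int_{\{\Phi/T\in I_{l+1}\}}\tilde a|u|^2\le C\big(|\la|^{-1}+\alpha_T^{-1}\big)\int_{\{\Phi/T\in I_l\}}\tilde a|u|^2 .
\]
Iterating and using $b_T\le CT\tilde a$ proves \eqref{shield}.
\end{proof}

At bounded frequencies the shell is described by the function
\[
g(z)=\frac1{\Theta(z)}\int_1^2\xi(\tau)\cosh\big(\sqrt z\,(2-\tau)\big)\,d\tau,\qquad\Theta(z)=\cosh\sqrt z+\sqrt z\sinh\sqrt z .
\]
The zeros of $\Theta$ correspond to the eigenvalues of the self-adjoint problem
\begin{equation}\label{SL}
-\psi''=\nu\psi\ \text{ on }(0,1),\qquad\psi'(0)=0,\quad\psi'(1)+\psi(1)=0 .
\end{equation}
They are the points $-\nu_n=-k_n^2$, where $\cot k_n=k_n$, $\pi/4<k_1<\pi/2$, and $k_n>(n-1)\pi$. In particular $\nu_1>1/2$, so $\Theta(q\la)\ne0$ for $\la\in\Pi$ and $0<q\le q_0$. We also have
\begin{equation}\label{gprop}
g(q\la)>0\ \text{ for real }\la\in\Pi,\qquad|g(q\la)|\le C_q\,e^{-c_q|\la|^{1/2}}\ \text{ on }\Pi,
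\end{equation}
with $c_q>0$. The second property holds because $\xi$ vanishes near $\tau=1$, while $|\Theta(z)|\ge e^{\re\sqrt z}$ for large $z$ with $|\arg z|\le2\pi/3$.

\begin{lem}\label{limit}
Fix $0<q\le q_0$. Along a sequence $T\to+\infty$, let $u_T$ solve \eqref{loc} with $\la=\la_T\to\la_*$, and suppose that $u_T\to u$ in $L^1(\Ball(0,\rho))$. Then $u$ is continuous near $0$, $h_Tu_T\to0$ in $L^1$, and
\[
b_Tu_T\to g(q\la_*)\,u(0)\,\delta_0\qquad\text{weakly as measures.}
\]
\end{lem}

\begin{proof}
By \eqref{sup}, $u_T$ is uniformly bounded in $\Ball(0,\rho/2)$. Hence $h_Tu_T\to0$ in $L^1$ by \eqref{mass}. It follows that $P_i(\la_*)u=0$ in $\Ball(0,\rho/2)$, so $u$ is continuous there. Away from the origin $\Delta u_T$ is bounded for large $T$, and the convergence is locally uniform. It remains to find the limit of $\int b_Tu_T$.

Write \eqref{loc} as $\Delta u_T=q\la_Th_Tu_T+W_Tu_T$, where $W_T$ is uniformly bounded. Let $f_T(\tau)$ be the mean of $u_T$ on $\{\Phi=T\tau\}$. Integrating over the ball $\{\Phi>T\tau\}$ and using \eqref{polar}, we get
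\[
f_T'(\tau)=-q\la_T\int_\tau^\infty\chi_Tf_T-e_T(\tau),\qquad e_T(\tau)=T\int_{\{\Phi>T\tau\}}W_Tu_T\,dx .
\]
For $0<r<\rho/2$,
\[
\int_{\Phi(r)/T}^\infty|e_T|\,d\tau\le C\int_0^r|\Ball(0,s)|\,|\Phi'(s)|\,ds\le Cr^2 .
\]
For fixed $\tau>0$ the radius of $\{\Phi=T\tau\}$ tends to zero. So a subsequence of $f_T$ converges, locally uniformly on $(0,\infty)$, to a Lipschitz function $f$ satisfying
\[
f'(\tau)=-z\int_\tau^\infty1_{[1,2]}f,\qquad z=q\la_* .
\]
Thus $f$ is constant on $[2,\infty)$, equals $f(2)\cosh(\sqrt z(2-\tau))$ on $[1,2]$, and is affine on $(0,1]$. In particular $f(0+)=f(2)\Theta(z)$.

Next integrate $f_T'$ from $\Phi(r)/T$ to $\tau$ and let $T\to+\infty$. This shows that $f(\tau)$ differs from the mean of $u$ on $\{|x|=r\}$ by at most $C(\tau+r^2)$. Hence $f(0+)=u(0)$, and
\[
\int b_Tu_T\,dx=\int\xi f_T\,d\tau\to g(z)u(0).
\]
The limit does not depend on the subsequence.
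\end{proof}

\subsection{Choice of the coupling}\label{s:alg}

Let $\A$ be the set of functions that are continuous on $\Pi\cup\{\infty\}$, holomorphic in the interior of $\Pi$, and satisfy $f(\bar\la)=\overline{f(\la)}$. With the supremum norm, it is a commutative real Banach algebra. Let $\A_0=\{f\in\A:f(\infty)=0\}$. For $s\ge2\sigma$, the function $r_s(\la)=s/(s+\la)$ belongs to $\A_0$ and has norm at most $2$.

\begin{lem}\label{dense}
The real span of the functions $\la\mapsto g(q\la)$, $0<q\le q_0$, is dense in $\A_0$.
\end{lem}

\begin{proof}
Expand the constant $1$ in the eigenfunctions of \eqref{SL}:
\[
1=\sum_{n\ge1}\beta_n\cos(k_nt),\qquad\beta_n=\frac{2\sin k_n}{k_n(1+\sin^2k_n)} .
\]
Since $\sin^2k_n=(1+k_n^2)^{-1}$, we have $|\beta_n|\le2/k_n^2$. Therefore
\[
\sum_{n\ge2}|\beta_n|\le\sum_{n\ge2}\frac2{(n-1)^2\pi^2}=\frac13 .
\]
The function $\psi=\cosh(\sqrt z\,t)/\Theta(z)-1$ satisfies the boundary conditions in \eqref{SL} and the equation $-\psi''+z\psi=-z$. Expanding it in the same basis, we find
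\[
g(z)=\sum_{n\ge1}\theta_n\frac{\nu_n}{\nu_n+z},\qquad\theta_n=\beta_n\int_1^2\xi(\tau)\cos\big(k_n(2-\tau)\big)\,d\tau .
\]
Here $\sum_{n\ge2}|\theta_n|\le1/3$ and $\sum_n\theta_n=g(0)=1$, so $\theta_1\ge2/3$. The series $g(q\,\cdot)=\sum_n\theta_nr_{\nu_n/q}$ converges in $\A_0$.

Let $\ell$ be a bounded real functional on $\A_0$ that annihilates every $g(q\,\cdot)$. The function $\phi(s)=\ell(r_s)$ is bounded on $[\nu_1/q_0,\infty)$. Taking $q=\nu_1/s$ gives
\[
\theta_1\phi(s)=-\sum_{n\ge2}\theta_n\phi(s\nu_n/\nu_1).
\]
Hence $\sup|\phi|\le\frac12\sup|\phi|$, so $\phi=0$. Differentiating in $s$, we see that $\ell$ annihilates all powers $(s+\la)^{-k}$, $k\ge1$. The map $\la\mapsto(s+\la)^{-1}$ sends $\Pi\cup\{\infty\}$ conformally onto a closed disc centered on the real axis. Since polynomials are dense in the disc algebra, the real span of these powers is dense in $\A_0$. So $\ell=0$, and the Hahn--Banach theorem concludes the proof.
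\end{proof}

For $z\in\C$ put $\pi_z(\la)=(\la-z)/(\la+2\sigma)$, and let $p=\prod_{n=1}^K\pi_{z_n}\in\A$. For $2\le i\le N$ and $x\in\cO\setminus\{y\}$ define
\[
F_{i,x}(\la)=\la^2\,g(q_0\la)\,p(\la)\,G_1(y,x;\la)\,G_i(x,y;\la).
\]

\begin{lem}\label{F}
Each $F_{i,x}$ is holomorphic near $\Pi$ and belongs to $\A_0$, and the map $x\mapsto F_{i,x}\in\A_0$ is continuous. For every real $z\in\Pi\setminus\{0\}$ there are $i$ and $x$ with $F_{i,x}(z)\ne0$.
\end{lem}

\begin{proof}
The poles of $G_1$ and $G_i$ in $\Pi$ are simple and distinct, so $p$ cancels them.

Let $|\la|\ge\Lambda_0$, and let $\Ball(x,\rho)$ and $\Ball(y,\rho)$ have disjoint closures contained in $\Omega$. If $f$ is supported in $\Ball(y,\rho)$, then \eqref{sup} with $q=0$ and \eqref{res} give
\[
|(P_i(\la)^{-1}f)(x)|\le C|\la|^{d-1}\|f\| .
\]
So $G_i(x,\cdot\,;\la)$ has norm at most $C|\la|^{d-1}$ in $L^2(\Ball(y,\rho))$. Applying \eqref{sup} again yields $|G_i(x,y;\la)|\le C|\la|^{2d-1}$, for all $1\le i\le N$ and locally uniformly in $x\ne y$. By \eqref{gprop}, $F_{i,x}(\la)\to0$ as $\la\to\infty$ in $\Pi$, locally uniformly in $x$. On compact sets of $\la$, continuity in $x$ follows from that of the Green functions, with Cauchy's formula near the points $z_n$.

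Now let $z\in\Pi\setminus\{0\}$ be real. If $z$ is a slow eigenvalue of some $P_i$ with $i\ge2$, take this $i$. Otherwise take $i=2$. By \eqref{gprop}, \eqref{pole} and \eqref{y}, the function $x\mapsto F_{i,x}(z)$ is a nonzero constant times a product of two factors. Each factor is either a Green function with pole $y$ or an eigenfunction $\varphi_n$. The set $\Omega\setminus\{y\}$ is connected, so by unique continuation neither factor vanishes on a nonempty open subset. Both factors are continuous, so their product is nonzero somewhere in $\cO\setminus\{y\}$.
\end{proof}

The parity of $m(L)$ is used only in the next proposition.

\begin{prop}\label{char}
There are distinct points $x_1,\dots,x_J\in\cO\setminus\{y\}$, indices $i_j\in\{2,\dots,N\}$, and numbers $q_j\in(0,q_0]$ and $\gamma_j\in\R$ such that
\begin{equation}\label{D}
D(\la)=p(\la)-\sum_{j=1}^J\gamma_j\,g(q_j\la)\,F_{i_j,x_j}(\la)
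\end{equation}
has no zero in $\Pi$.
\end{prop}

\begin{proof}
Let $\mathcal I\subset\A_0$ be the closed ideal of $\A$ generated by all the $F_{i,x}$. Let $\mathcal Z$ be the set of $z\in\Pi$ at which all of them vanish. By Lemma \ref{F}, $\mathcal Z$ is locally finite and $\mathcal Z\cap\R\subset\{0\}$.

\smallskip
\emph{Step 1. If $z\notin\mathcal Z$ is real, then $\pi_z$ is invertible modulo $\mathcal I$. If $z\notin\mathcal Z$ is not real, then so is $\pi_z\pi_{\bar z}$.}

For $z\notin\Pi$ these functions are invertible in $\A$. For $z\in\Pi$ choose $F=F_{i,x}$ with $F(z)\ne0$. In the two cases, the required inverses are
\[
\frac{1-F/F(z)}{\pi_z}\qquad\text{and}\qquad\frac{(1-F/F(z))(1-F/F(\bar z))}{\pi_z\pi_{\bar z}} .
\]
These functions belong to $\A$, and their numerators are congruent to $1$ modulo $\mathcal I$.

\smallskip
\emph{Step 2. There is $f\in\A$ with $p-e^f\in\mathcal I$.}

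We move all zeros of $p$ to $-2\sigma$ without meeting $\mathcal Z$. The negative zeros move to the left along the real axis. The number of positive zeros is $m(L)$, which is even, so we can group them in pairs. The two zeros of a pair first meet on $(0,+\infty)$. They then travel to $-2\sigma$ along complex conjugate paths that avoid $\mathcal Z$.

Since $\pi_{-2\sigma}=1$, this gives a continuous path from $p$ to $1$ in $\A$. By Step 1, its image in the Banach algebra $\A/\mathcal I$ consists of invertible elements. Subdividing the path, we write the class of $p$ as a finite product of elements within distance less than $1$ of the identity. Each of these is an exponential, by the logarithmic series. The algebra is commutative, so the class of $p$ is an exponential as well. Lifting the exponent to $\A$ gives $f$.

\smallskip
\emph{Step 3. Approximation.}

Let $F=F_{i,x}$ and $H\in\A$. Since $F(\infty)=0$, we have $r_sHF\to HF$ in $\A$ as $s\to+\infty$, and $r_sH\in\A_0$. By Lemma \ref{dense}, the real span of the functions $g(q\,\cdot)F_{i,x}$ is therefore dense in $\mathcal I$. Choose a finite sum in this span whose distance to $p-e^f$ is less than $\inf_\Pi|e^f|$, which is positive. By the continuity in Lemma \ref{F}, a small displacement makes the points $x_j$ distinct and preserves this strict inequality. Then $|D-e^f|<|e^f|$ on $\Pi$.
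\end{proof}

We fix the data of Proposition \ref{char}. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and put
\[
x_0=y,\qquad i_0=1,\qquad v_0=e_2+\dots+e_N,\qquad v_j=\gamma_je_1\quad(1\le j\le J).
\]
Choose $\rho<1/2$ so that the balls $\Ball(x_j,\rho)$, $0\le j\le J$, have disjoint closures contained in $\cO$. For large $T$ define
\begin{equation}\label{B}
B_T(x)=\diag\big(a_1(x),\dots,a_N(x)\big)+\sum_{j=0}^J\Big(c_{i_j}^2q_j\,h_T(x-x_j)\,e_{i_j}+b_T(x-x_j)\,v_j\Big)e_{i_j}^{\top}.
\end{equation}
This matrix is lower triangular in $\Ball(x_0,\rho)$, upper triangular in the other balls, and diagonal elsewhere. It satisfies \eqref{shape}. Note that
\begin{equation}\label{nil}
v_j\cdot e_{i_j}=0\qquad(0\le j\le J).
\end{equation}
We write $\cP_T(\la)=\la^2+\la B_T+L$.

\subsection{Frequency domain estimates}

We first treat high frequencies, with a threshold that does not depend on $T$.

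\begin{lem}\label{high}
There are $\Lambda$ and $T_0$ with the following property. If $T\ge T_0$, $\la\in\Pi$ and $|\la|\ge\Lambda$, then $\cP_T(\la)$ is invertible and $\|\cP_T(\la)^{-1}\|_{L^2\to L^2}\le C_T|\la|^{-1}$.
\end{lem}

\begin{proof}
Let $\tilde a_i\ge\kappa$ be the diagonal entries of $B_T$. For $|\la|\ge\Lambda_0$ put
\[
R_i=(\la^2+\la\tilde a_i+L_i)^{-1},\qquad R=\diag(R_1,\dots,R_N),\qquad b^j=b_T(\cdot-x_j).
\]
Define operators between $L^2(\Omega)^N$ and $L^2(\Omega)^{J+1}$ by
\[
(\mathsf Cu)_j=\sqrt{b^j}\,u_{i_j},\qquad\mathsf Bf=\sum_{l=0}^J\sqrt{b^l}\,f_l\,v_l .
\]
Then $\cP_T=R^{-1}+\la\mathsf B\mathsf C$, and the $(j,l)$ entry of $\mathsf CR\mathsf B$ is $(v_l\cdot e_{i_j})\sqrt{b^j}\,R_{i_j}\sqrt{b^l}$. The diagonal entries vanish by \eqref{nil}. We claim that for $j\ne l$,
\begin{equation}\label{loop}
|\la|\,\big\|\sqrt{b^j}\,R_{i_j}\sqrt{b^l}\big\|_{L^2\to L^2}\le C\big(|\la|^{-1}+\alpha_T^{-1}\big).
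\end{equation}
Let $i=i_j$, $\|f\|=1$ and $u=R_i(\sqrt{b^l}f)$. In $\Ball(x_j,\rho)$ the function $u$ solves \eqref{loc} with $q=q_j>0$.

\smallskip
$\bullet$ \emph{Case 1: $|\la|\ge\alpha_T$.} We use \eqref{shield} with $k=d+3$, and then \eqref{res} and \eqref{alpha}:
\[
\int b^j|u|^2\le CT\alpha_T^{-d-3}|\la|^{-2}\|b_T\|_\infty\le C\alpha_T^{-2}|\la|^{-2}.
\]

$\bullet$ \emph{Case 2: $\Lambda_0\le|\la|\le\alpha_T$.} Let $\phi\in L^2$ be supported in $\Ball(x_j,\rho)$, and let $w=R_i\phi$. In $\Ball(x_l,\rho)$ the function $w$ solves \eqref{loc}, with $q=0$ or $q=q_l$. The operator $R_i$ is symmetric for the bilinear pairing, and $\int b^l=1$. So \eqref{sup} and \eqref{res} give
\[
\Big|\int u\phi\Big|=\Big|\int\sqrt{b^l}\,fw\Big|\le\sup_{\Ball(x_l,\rho/2)}|w|\le C|\la|^{d-1}\|\phi\| .
\]
Hence $\|u\|_{L^2(\Ball(x_j,\rho))}\le C|\la|^{d-1}$. By \eqref{sup}, $|u|\le C|\la|^{2d-1}$ in $\Ball(x_j,\rho/2)$. On $x_j+S_T$ we have $\tilde a_i\le Ch_T(\cdot-x_j)$, because $\alpha_T\ge1$. The integral of $\tilde a_i$ over this shell is thus at most $C/T$. Now \eqref{shield} with $k=4d+2$ gives
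\[
\int b^j|u|^2\le CT|\la|^{-4d-2}\,T^{-1}|\la|^{4d-2}=C|\la|^{-4}.
\]

This proves \eqref{loop}. For $|\la|$ and $T$ large it follows that $\|\la\mathsf CR\mathsf B\|\le1/2$. Then
\[
\cP_T^{-1}=R-\la R\mathsf B(I+\la\mathsf CR\mathsf B)^{-1}\mathsf CR,
\]
and \eqref{res} gives the required bound.
\end{proof}

\begin{lem}\label{low}
If $T$ is large enough, $\cP_T(\la)$ is invertible for all $\la\in\Pi$ with $|\la|\le\Lambda$.
\end{lem}

\begin{proof}
Suppose not. Along a sequence $T\to+\infty$ there are $\la_T\to\la$ in $\Pi$ and $u^T\in H^2\cap H_0^1$ with
\[
\cP_T(\la_T)u^T=0,\qquad\|u^T\|_{L^1(\Omega)}=1 .
\]
By \eqref{nil}, the component $u^T_{i_j}$ solves \eqref{loc} in $\Ball(x_j,\rho)$. By \eqref{sup}, it is uniformly bounded in $\Ball(x_j,\rho/2)$. In the $j$-th term of \eqref{B}, the functions $h_T$ and $b_T$ multiply only this component. Hence $\Delta u^T$ is bounded in $L^1(\Omega)$, by \eqref{mass}. By Lemma \ref{ell}, a subsequence converges in $L^1(\Omega)$ to some $u$ with $\|u\|_{L^1}=1$.

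Write $g_j=g(q_j\la)$, and let $\mathcal W=\{w\in H_0^1(\Omega):\Delta w\in L^\infty\}\subset C(\overline\Omega)$. We test the equations with $w\in\mathcal W$ and pass to the limit by Lemma \ref{limit}. This gives
\begin{align}
\int u_i\,P_i(\la)w&=-\la g_0\,u_1(y)\,w(y)\qquad(2\le i\le N),\label{l1}\\
\int u_1\,P_1(\la)w&=-\la\sum_{j=1}^J\gamma_jg_j\,u_{i_j}(x_j)\,w(x_j).\label{l2}
\end{align}
The point values make sense by the same lemma.

If $\la$ is not a slow eigenvalue of $P_i$, then $P_i(\la)$ maps $\mathcal W$ onto $L^\infty$. In that case $u_i$ is the corresponding combination of Green functions. If $\la=z_n$ is a slow eigenvalue of $P_i$, the range is $\{f\in L^\infty:\int f\varphi_n=0\}$. In that case $u_i$ is a multiple of $\varphi_n$ whenever the right-hand side of its equation vanishes identically. We show that $u=0$, which is a contradiction. Below, the Green functions are evaluated at $\la$.

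\smallskip
$\bullet$ \emph{Case 1: $\la$ is not a slow eigenvalue.} We have $u_i=-\la g_0u_1(y)G_i(\cdot,y)$ for $i\ge2$. Inserting this in \eqref{l2} and evaluating $u_1$ at $y$ gives $u_1(y)D(\la)/p(\la)=0$. Hence $u_1(y)=0$. It follows that $u_i=0$ for $i\ge2$, and then $u_1=0$.

\smallskip
$\bullet$ \emph{Case 2: $\la=z_n$ belongs to $P_1$.} By \eqref{pole} and \eqref{D}, $D(\la)\ne0$ implies
\[
\Sigma=\sum_{j=1}^J\gamma_jg_j\,\varphi_n(x_j)\,G_{i_j}(x_j,y)\ne0 .
\]
The formula for $u_i$, $i\ge2$, is the same as in Case 1. Taking $w=\varphi_n$ in \eqref{l2} gives $\la^2g_0\Sigma\,u_1(y)=0$. Since $\la\ne0$ and $g_0>0$, we get $u_1(y)=0$. So $u_i=0$ for $i\ge2$, and $u_1$ is a multiple of $\varphi_n$. It vanishes at $y$, so $u_1=0$ by \eqref{y}.

\smallskip
$\bullet$ \emph{Case 3: $\la=z_n$ belongs to $P_i$ with $i\ge2$.} Now $D(\la)\ne0$ implies
\[
\Sigma'=\sum_{j\ge1,\ i_j=i}\gamma_jg_j\,G_1(y,x_j)\,\varphi_n(x_j)\ne0 .
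\]
Taking $w=\varphi_n$ in \eqref{l1} gives $u_1(y)=0$. Hence $u_i=t\varphi_n$ for some $t\in\C$, and $u_l=0$ for $l\ge2$, $l\ne i$. Then \eqref{l2} gives $0=u_1(y)=-\la t\Sigma'$. So $t=0$, and $u=0$.
\end{proof}

Fix $T\ge T_0$ large enough for Lemma \ref{low}, and take $B=B_T$. Lemmas \ref{high} and \ref{low} prove Proposition \ref{red}, and with it Theorem \ref{main}. Corollary \ref{cor} is the case $N=2$, $c_i=1$, $V_i=0$. \qed

\section{Extension and Remarks}

A velocity term vanishes on stationary solutions, so it leaves the equilibria of a nonlinear system unchanged. Theorem \ref{main} shows that it can nevertheless make an unstable equilibrium stable.

\begin{thm}
Let $d\in\{2,3\}$ and $N\ge2$. Let $f_i\in C^2(\R)$ satisfy $|f_i''(s)|\le C(1+|s|)$, and let $u^*\in H_0^1\cap L^\infty$ be a stationary solution of the Dirichlet problem for
\[
\partial_t^2u_i-c_i^2\Delta u_i+f_i(u_i)+\sum_{j=1}^NB_{ij}(x)\partial_tu_j=0,\qquad1\le i\le N .
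\]
Assume that (ii) holds for the potentials $V_i=f_i'(u_i^*)$. Then, for all $0<\omega<\kappa$ and every nonempty open $\cO\subset\Omega$, there are $\varepsilon,M>0$ and a matrix $B$ satisfying \eqref{shape} with the following property. Every solution starting within distance $\varepsilon$ of $(u^*,0)$ in $\mathcal H$ is global, and
\[
\|(u-u^*,u_t)(t)\|_{\mathcal H}^2\le Me^{-\omega t}\|(u-u^*,u_t)(0)\|_{\mathcal H}^2 .
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{main} with a rate $\omega'\in(\omega,\kappa)$. Since $H_0^1\subset L^6$, the remainder
\[
w\mapsto f_i(u_i^*+w)-f_i(u_i^*)-V_iw
\]
is locally Lipschitz from $H_0^1$ to $L^2$, and it is $O(\|w\|_{H^1}^2)$ near zero. The conclusion follows from Duhamel's formula and Gronwall's inequality.
\end{proof}

The following elementary bounds show that the dependence on $x$ and the lack of symmetry are both needed in Theorem \ref{main}.

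\begin{prop}\label{limits}
Suppose that System \eqref{sys}, with $N\ge1$, has decay rate $\omega>0$.
\begin{itemize}
\item[(a)] If $c_i=1$, $V_i=0$ and $B$ is constant, then $\omega\le2\sqrt{\mu_1}$.
\item[(b)] Let $c_i=1$ and $V_i=0$. Suppose that $B$ is symmetric and equals $\kappa I$ on an open set $\Omega'\subset\Omega$ with first Dirichlet eigenvalue $\mu'$. If $\kappa>2\sqrt{\mu'}$, then $\omega\le4\mu'/\kappa$.
\item[(c)] If $B=B^\top$ everywhere, or if $B+B^\top\ge0$ everywhere, then $m(L)=0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The $2N$ roots of $\det(\la^2+\la B+\mu_1)$ are eigenvalues of $\mathcal A$, and their product is $\mu_1^N$. One of them has modulus at most $\sqrt{\mu_1}$.

(b) For real $\la$ the operator $\cP(\la)$ is self-adjoint. Its lowest eigenvalue is positive at $\la=0$. At $\la=-2\mu'/\kappa$ it is at most $\la^2+\kappa\la+\mu'<0$, as we see by testing with the first eigenfunction of $\Omega'$. So $\mathcal A$ has an eigenvalue in $(-2\mu'/\kappa,0)$.

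(c) Suppose that $m(L)>0$. If $B$ is symmetric, the lowest eigenvalue of $\cP(\la)$ changes sign on $(0,+\infty)$, so $\mathcal A$ has a positive eigenvalue. If $B+B^\top\ge0$, the quantity $\|u_t\|^2+\langle Lu,u\rangle$ is nonincreasing. It is negative for some initial data, and then it cannot tend to zero.
\end{proof}

\begin{rem}
Theorem \ref{main} concerns the exponential rate only. The proof gives no explicit bound for $\|B\|_\infty$ or for the constant $M$. The matrices \eqref{B} are in general not dissipative, so the energy may grow before it decays. By Proposition \ref{limits}(c), loss of dissipativity is unavoidable when $m(L)>0$. When $L>0$, we do not know whether every rate can be reached by a nonsymmetric $B$ with $B+B^\top\ge0$.
\end{rem}

\begin{rem}
The hypothesis $d\ge2$ is used through the fact that $\Phi$ is unbounded at the origin, that is, points have zero capacity. This is why the damping in the shells leaves no trace in \eqref{l1}--\eqref{l2}. The absence of displacement coupling is used to obtain a characteristic function \eqref{D} that is affine in the gains $\gamma_j$. We make no claim for $d=1$ or for general matrix potentials.
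\end{rem}

\appendix
\section{Appendix}

\begin{lem}[Gearhart--Pr\"uss--Huang theorem; see \cite{Pr}]\label{GP}
Let $\mathcal A$ generate a $C_0$-semigroup on a Hilbert space. If $(\la-\mathcal A)^{-1}$ exists and is uniformly bounded for $\re\la\ge-\sigma$, then $\|e^{t\mathcal A}\|\le Ce^{-\sigma t}$ for all $t\ge0$.
\end{lem}

\begin{lem}[Leray--Schauder formula; see {\cite[Section 8]{De}}]\label{LS}
Let $\mathsf K$ be a compact linear operator on a real Banach space, with $I-\mathsf K$ invertible. Define the sign of $I-\mathsf K$ as $(-1)^n$, where $n$ is the total algebraic multiplicity of the eigenvalues of $\mathsf K$ in $(1,+\infty)$. This sign is constant along norm-continuous paths of such operators.
\end{lem}

\begin{lem}\label{ell}
Let $W$ be a bounded complex function.
\begin{itemize}
\item[(a)] (Regularity; see \cite[Chapter 9]{GT}.) If $u\in L^1_{\rm loc}$ and $-\Delta u+Wu=f\in L^\infty$, then $u\in W^{2,r}_{\rm loc}$ for all $r<\infty$. If $u\in H_0^1(\Omega)$, then $u\in W^{2,r}(\Omega)$.
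\item[(b)] (Unique continuation; \cite[Section 17.2]{Ho}.) A solution of $\Delta u=Wu$ on a connected open set that vanishes on a nonempty open subset is identically zero.
\item[(c)] (Kato's inequality; \cite{Ka}.) If $\Delta u=Wu$, then $\Delta|u|\ge(\re W)|u|$ in the sense of distributions.
\item[(d)] (\cite{St}.) For $u\in H^2(\Omega)\cap H_0^1(\Omega)$ and $1\le r<d/(d-1)$, we have $\|u\|_{W^{1,r}}\le C\|\Delta u\|_{L^1}$. In particular, a family of such functions with Laplacians bounded in $L^1$ is relatively compact in $L^1(\Omega)$.
\end{itemize}
\end{lem}

\end{document}
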